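\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\XR}{X_{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\mathrm{dist}}

\title{On the convergence rate of semidefinite relaxations of singular plane curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a compact algebraic plane curve has a singular point on the boundary of its convex hull, none of Lasserre's relaxations of the hull is exact. We determine how fast they converge. The error of the relaxation of order $k$ either has exact order $k^{-\alpha}$, with $\alpha\geq 2$ rational, or decays exponentially, at a rate which is a rational combination of values of a Green function. For quartics we compute the exact order for every singularity, and the only powers which occur are $k^{-2}$, $k^{-4}$ and $k^{-6}$. We also give a sextic of order $k^{-14/3}$. For the bean quartic, the gap at the triple point is asymptotic to $3(2+\sqrt3)^{(2-4k)/3}$.
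\end{abstract}

\begin{center}\small
{\bf Keywords}\\[1em]
semidefinite programming; sums of squares; curve singularities; convergence rates
\end{center}

\section{Introduction}

Lasserre's relaxations \cite{l}, see also \cite{gpt}, approximate the convex hull of a real algebraic set from outside by projections of linear matrix inequalities. Henrion \cite{h} tested them on plane quartics and found two curves, the water drop and the bean, for which no relaxation is exact. The two failures look different. The water drop has a cusp, whereas the bean is an analytic oval which is singular only because two complex branches pass through one of its points. Henrion also computed the relaxation gap of the bean, and the computed values stop decreasing near $9\cdot10^{-3}$. We ask what the true gap is and, more generally, how a singularity determines the exact order of convergence.

Let $p\in\R[x,y]$ be square-free of degree $d$, and let
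\[
{\mathcal C}=\{(x,y)\in\R^2 :\: p(x,y)=0\},\qquad {\mathcal P}=\mathrm{conv}\:{\mathcal C}.
\]
We assume that $\mathcal C$ is compact and that each irreducible factor of $p$ has infinitely many real zeros. Then $p$ generates the ideal of $\mathcal C$ and has no linear factor. Let $A_k$ be the space of polynomials of degree at most $k$ modulo $p$, and let $\Sigma_k$ be the cone of sums of squares (SOS) of elements of $A_k$. The relaxation of order $k$ is
\[
{\mathcal P}_k=\{(L(x),L(y)) :\: L\in A_{2k}^*,\ L(1)=1,\ L\geq0\mbox{ on }\Sigma_k\}\supset{\mathcal P}.
\]
We study the Hausdorff distance $\delta_k$ between ${\mathcal P}_k$ and $\mathcal P$.

Let $\mathcal F$ be the compact set of affine functions $f$ with $|\nabla f|=1$ and $\min_{\mathcal C}f=0$. Normalized arc length gives a strictly feasible $L$, so semidefinite duality yields
\[
\delta_k=\sup_{f\in{\mathcal F}}\eps_k(f),\qquad
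\eps_k(f)=-\inf_{{\mathcal P}_k}f=\min\{\eps :\: f+\eps\in\Sigma_k\}.
\]

In Sections \ref{norm} and \ref{local} we compare this problem, from above and from below, with a problem of fixed size at the singular points. The order $k$ enters through a length $1/k$ on each real branch and through an exponentially large bound on each non-real branch. This gives the form of $\delta_k$ for all curves (Theorem \ref{general}) and its exact order for all quartics (Theorem \ref{quartics}). Section \ref{examples} contains the asymptotics for the bean and the example with a fractional exponent. Earlier work is discussed in the conclusion.

Throughout, $k$ is large and $F=f+\eps$ with $f\in\mathcal F$ and $0<\eps\leq1$. Positive constants $c,C$ may change from line to line, but they do not depend on $k$, $f$ or $\eps$. We write $a\asymp b$ for $cb\leq a\leq Cb$. For complex vectors, $u\cdot v$ is the bilinear product and $|u|$ the Hermitian norm. Thus $F\in\Sigma_k$ means that $F=Q\cdot Q$ for a vector $Q$ over $A_k$.

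\section{Normalization}\label{norm}

Let $X$ be the compact Riemann surface, possibly disconnected, which normalizes the complex projective curve defined by $p$. Conjugation acts on $X$. We put $\phi^*(w)=\overline{\phi(\bar w)}$ and call $\phi$ real if $\phi^*=\phi$. The fixed set $\XR$ is a union of circles. It meets every component of $X$ and avoids the divisor $H$ of the line at infinity. Let $B_k\supset A_k$ be the space of real meromorphic functions with poles bounded by $kH$, and let $B=\bigcup_kB_k$.

A {\em branch} is a point $b\in X$ above a singular point of the complex affine curve. It is real if $b\in\XR$. At each branch we fix a local coordinate $t$, compatibly with conjugation, and we take $t\in B$ if $b$ is real. Let $n\geq1$ bound the orders of the conductor. This means that, at any singular point of the projective curve, a family of germs on $X$ vanishing to order $n$ comes from one holomorphic germ in the plane. We put $N=2n$ and write $\equiv$ for congruence modulo $t^N$.

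\begin{lemma}\label{descent}
Let $Q\in B_k$. Suppose that, for each singular point $s$ of the complex affine curve, some holomorphic germ on $({\mathbb C}^2,s)$ agrees with $Q$ modulo $t^n$ on all branches at $s$. Then $Q\in A_{k+n}$. If the curve is smooth at infinity, then $Q\in A_k$.
\end{lemma}

{\bf Proof:}
By the choice of $n$, $Q$ defines a section of ${\mathcal O}(k+n)$, respectively ${\mathcal O}(k)$, on the projective plane curve. Such a section is the restriction of a form, and we take its real part. $\Box$

\medskip
The Green function $g$ is the continuous function on $X\setminus H$ which vanishes on $\XR$, is harmonic elsewhere, and differs from $\log|(x,y)|$ by a bounded function near $H$. It is positive off $\XR$ and Lipschitz near $\XR$. The maximum principle gives the Bernstein--Walsh inequality
\begin{equation}\label{bw}
|Q|\leq e^{kg}\max_{\XR}|Q|\qquad\mbox{for vectors $Q$ over $B_k$.}
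\end{equation}
Near a non-real branch $b$, let $G$ be holomorphic with $\mathrm{Re}\,G=g$ and $G(b)=g(b)$. For a scalar or vector germ $q=\sum q_it^i$ at $b$, let $\|q\|_b=\sum_{i<N}|q_i|$.

The next two lemmas are tools, and they are proved in the appendix. In both, $k_0$ is an integer depending only on the curve, and $k\geq0$ is arbitrary.

\begin{lemma}\label{sos}
If $S\in B_{2k}$ is non-negative on $\XR$, then $S$ is a sum of squares of elements of $B_{k+k_0}$. If $S\equiv0$ at every branch, these elements can be chosen to vanish to order $n$ at every branch.
\end{lemma}

\begin{lemma}\label{interp}
Let vector germs $q$ be given at the non-real branches, compatibly with conjugation. There is a vector $W$ over $B_{k+k_0}$ such that $W\equiv q$ at these branches and
\[
|W|\leq C\sqrt F\,\max_b\|e^{-kG}q\|_b\quad\mbox{on }\XR.
\]
\end{lemma}

\section{Local certificates}\label{local}

For each real branch $b$, fix $\omega=\omega_b\in B$ with $0\leq\omega\leq1$ on $\XR$, whose only real zero is a double zero at $b$. A scaled squared distance in an affine embedding of $X\setminus H$ will do.

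Fix also a smooth metric on $X$ and a thin conjugation-invariant neighborhood $\Omega$ of $\XR$. The functions $F$ lie in a compact family, no member of which vanishes on a component of $X$. Hence Weierstrass preparation gives, for $w$ close to $\XR$ and for small discs centered at a real branch $b$,
\begin{equation}\label{zeros}
|F(w)|\asymp\prod_z\dist(w,z),\qquad
\max_{|t|\leq\rho}|F|\asymp\prod_z\max(\rho,\dist(b,z)).
\end{equation}
Here $z$ runs over the at most $d$ zeros of $F$ in $\Omega$, with multiplicity.

A {\em root} of $F$ at a real singular point $s$ is a vector $q$ of real analytic germs on $(\R^2,s)$ such that $q\cdot q\equiv F$ on every branch at $s$. A vector germ $q$ is {\em $\rho$-admissible} at a real branch $b$ if there is a vector $Q$ over $B_M$ such that
\begin{equation}\label{adm}
Q\equiv q\mbox{ at }b,\qquad |Q|^2\leq F\,\bigl(1+(\omega/\rho^2)^n\bigr)^M\mbox{ on }\XR.
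\end{equation}
The integer $M>k_0$ depends only on the curve and is fixed in the next proof. This definition is semialgebraic, and the next lemma gives a way to check it.

\begin{lemma}\label{trunc}
Let $\rho$ be small and let $q$ be holomorphic on the disc $|t|\leq\rho$ at a real branch. Suppose that $q$ is real with $|q|^2\leq F$ on the real diameter, and that
\begin{equation}\label{tame}
\max_{|t|\leq\rho}|q|^2\leq K\max_{|t|\leq\rho}|F|.
\end{equation}
Then $q$ is $c\rho$-admissible, where $c$ depends on $K$.
\end{lemma}

{\bf Proof:}
Write the radius as $4\rho$, and let $m$ be the maximum of $|F|$ on the disc. Call a zero $z\in\Omega$ of $F$ inner if it lies in the disc $|t|\leq2\rho$, and outer otherwise. Put
\[
V=\prod_{\rm inner}\frac{t-t(z)}{\rho},\qquad
Z=\prod_{\rm outer}\Bigl(1-\frac{\omega^n}{\omega(z)^n}\Bigr).
\]
Let $P(t)$ be the polynomial remainder of $q$ modulo $t^NV$, and let $Q=PZ$. This is a vector over $B$ of bounded degree, and $Q\equiv q$.

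Let $w\in\XR$ and $u=\dist(w,b)/\rho$, and let $I$ be the arc $|t|\leq3\rho$ around $b$. Since $\Omega$ is thin, $|\omega|\asymp\dist(\cdot,b)^2$ on $\Omega$. So each factor of $Z$ is bounded at $w$ both by $1+Cu^N$ and by $C(1+u)^N\dist(w,z)/\dist(b,z)$. With (\ref{zeros}) this gives
\[
m|V|Z^2\leq CF\mbox{ on }I,\qquad mZ^2\leq Cu^{2Nd}F\mbox{ off }I.
\]
Hermite's integral formula on $|t|=4\rho$, and the bound $\deg P<N+d$, give
\[
|P-q|\leq C\sqrt m\,u^N|V|\mbox{ on }I,\qquad |P|\leq C\sqrt m\,u^{N+d}\mbox{ off }I.
\]
As $V$ is bounded on $I$, we obtain $|Q|\leq(1+Cu^N)\sqrt F$ on $I$. Off $I$ we have $u\geq c$ and $|Q|\leq Cu^{N+d+Nd}\sqrt F$. This proves (\ref{adm}) with $c\rho$ in place of $\rho$, for an $M$ independent of $K$. $\Box$

\medskip
We shall localize with Fej\'er polynomials. For $l\geq2$ define $J_l$ and $\pi_l$ by
\[
J_l(\sin^2\theta)=\Bigl(\frac{\sin l\theta}{l\sin\theta}\Bigr)^2,\qquad
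\pi_l=\bigl(1-(1-J_l)^n\bigr)^n.
\]
Then $\deg\pi_l\leq n^2l$ and $\pi_l(\omega)=1+O(\omega^n)$, and $|\pi_l(\omega)|\geq1/2$ for complex $|\omega|\leq c/l^2$. From $0\leq J_l(\omega)\leq(1+cl^2\omega)^{-1}$ we get
\begin{equation}\label{peak}
0\leq\pi_l(\omega)\leq\bigl(1+c(l^2\omega)^n\bigr)^{-1}\qquad(0\leq\omega\leq1).
\end{equation}

\begin{lemma}\label{necessary}
Let $F=Q\cdot Q$ with $Q$ over $A_k$. At each real branch, $Q$ satisfies (\ref{tame}) with $\rho=c/k$ and $K=C$. On a fixed neighborhood of each non-real branch, $|e^{-kG}Q|\leq C$.
\end{lemma}

{\bf Proof:}
The second claim is (\ref{bw}). For the first, let $m=\max_{|t|\leq\rho}|F|$. By (\ref{zeros}), $F\leq Cm(1+k\,\dist(\cdot,b))^d$ on $\XR$. Hence $\pi_k(\omega)^dQ$ is bounded by $C\sqrt m$ on $\XR$, and it has degree $O(k)$. On the disc we have $g\leq C/k$ and $|\pi_k(\omega)|\geq1/2$, so (\ref{bw}) gives the claim. $\Box$

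\begin{lemma}\label{sufficient}
There are constants $C_1,k_1$ with the following property. Suppose that, at each real singular point, $F$ has a root $q$ which is $(C_1/k)$-admissible at the real branches and satisfies $\|e^{-kG}q\|_b\leq1$ at the non-real ones. Then $F\in\Sigma_{k+k_1}$.
\end{lemma}

{\bf Proof:}
At non-real singular points put $q=\frac12(F+1,\pm\ii(F-1))$, with opposite signs at conjugate points. Then $q\cdot q=F$, and $\|e^{-kG}q\|_b\leq1$ because $k$ is large. Pad all vectors with zeros to a common length.

For a real branch $b$, multiply the vector in (\ref{adm}) by $\pi_l(\omega)^M$, where $l=\lfloor ck\rfloor$. For $c$ small, the product $Q_b$ is a vector over $B_k$ with $Q_b\equiv q$ at $b$. For $C_1$ large, (\ref{peak}) gives $|Q_b|^2\leq F$ on $\XR$. Next apply Lemma \ref{interp} with $k$ increased by a large constant. This gives $W$ over $B_{k+C}$ with $W\equiv q$ at the non-real branches and $|W|^2\leq F$ on $\XR$.

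We patch these vectors with fixed functions $\chi_b\in B$, one for each real branch. We need $\chi_b\geq0$ and $\sum\chi_b\leq1$ on $\XR$, with $\chi_b\equiv1$ at $b$ and $\chi_b\equiv0$ at all other branches. To construct them, take $a_b\in B$ with $a_b\equiv1$ at $b$, vanishing at the other branches. For a large integer $r$, the function $v_b=a_b^2(1-\omega_b)^r$ maps $\XR$ to $[0,1]$. Put $w_b=(1-(1-v_b)^N)^N$ and $\chi_b=w_b\prod_{b'\neq b}(1-w_{b'})$.

The convex combination
\[
Q=\sum_b\chi_bQ_b+\Bigl(1-\sum_b\chi_b\Bigr)W
\]
satisfies $|Q|^2\leq F$ on $\XR$ and $Q\equiv q$ at every branch. By Lemma \ref{descent} it is a vector over $A_{k+C}$. The remainder $F-Q\cdot Q$ is non-negative on $\XR$ and $\equiv0$ at every branch. It lies in $\Sigma_{k+C}$ by Lemmas \ref{sos} and \ref{descent}. $\Box$

\section{Convergence rates}

Let $\mathcal S$ be the set of points of $\mathcal C\cap\partial\mathcal P$ at which $\nabla p=0$. Call $s\in\mathcal S$ {\em hidden} if it has no real branch, or if it has exactly one real branch and this branch is smooth. Otherwise call it {\em visible}.

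\begin{theorem}\label{general}
\
\begin{itemize}
\item[(a)] If $\mathcal S$ is empty, then ${\mathcal P}_k=\mathcal P$ for large $k$.
\item[(b)] If $\mathcal S$ is non-empty and all its points are hidden, then $\delta_k=e^{-\beta k+O(\log k)}$, where $\beta>0$ is a rational linear combination of the values $g(b)$ at the non-real branches.
\item[(c)] If $\mathcal S$ has a visible point, then $\delta_k\asymp k^{-\alpha}$ for a rational number $\alpha\geq2$.
\end{itemize}
\end{theorem}

{\bf Proof:}
{\em Step 1: the scalar root.}
At a real singular point $s$, the root $q=\sqrt F$ has $\|q\|_b\leq CF(s)^{-N}$. On a real branch, $F\geq0$ implies $|F'(0)|\leq C\sqrt{F(s)}$. Hence $|F-F(s)|\leq F(s)/2$ for $|t|\leq c\sqrt{F(s)}$, and Lemma \ref{trunc} applies on this disc. So the hypothesis of Lemma \ref{sufficient} holds at $s$ whenever $F(s)\geq Ck^{-2}$.

This proves (a), and it proves $\delta_k=O(k^{-2})$ for all curves. In later upper bounds it remains to treat only $s\in\mathcal S$ and those $f$ with $f(s)=O(k^{-2})$.

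{\em Step 2: hidden points.}
Suppose that $s$ has one real branch, which is smooth. By Lemma \ref{sos}, $f=\varphi\cdot\varphi$ with $\varphi$ over $B_M$. By (\ref{bw}), $\varphi$ is uniformly bounded near the branch. Extend it to a germ $\tilde\varphi$ in the plane by a fixed analytic retraction onto the branch. If $s$ has no real branch, let instead $\tilde\varphi=\sqrt{f(s)}$. In both cases
\begin{equation}\label{split}
F=\tilde\varphi\cdot\tilde\varphi+(\eps+\ell),
\end{equation}
where $\ell$ vanishes at $s$ and on the real branch, and $\tilde\varphi,\ell$ have uniformly bounded jets.

If $q'$ is a root of $\eps+\ell$ which is constant on the real branch, then $q=(\tilde\varphi,q')$ is a root of $F$. It is $\rho$-admissible for every $\rho$, as shown by $Q=(\varphi,q'(s))$. The choice $q'=\sqrt{\eps+\ell}$ has $\|q\|_b\leq C\eps^{-N}$. So Lemma \ref{sufficient} gives $\delta_k\leq e^{-ck}$ in case (b).

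{\em Step 3: rough lower bounds.}
Let $s\in\mathcal S$, choose $f\in\mathcal F$ with $f(s)=0$, and write $F=Q\cdot Q$ with $\eps=\eps_k(f)$ and $Q$ over $A_k$. Since $\nabla p(s)=0$, we may differentiate this identity at $s$:
\begin{equation}\label{grad}
|Q(s)|=\sqrt\eps,\qquad \nabla f=2\,Q(s)\cdot\nabla Q(s).
\end{equation}
In particular $\delta_k\geq\eps>0$.

If $s$ is visible, its real branches form a curve germ of multiplicity at least two. A germ vanishing to high order on these branches is, on this curve, a product of two germs vanishing at $s$, by the conductor property. Its gradient at $s$ is therefore zero. Hence $\nabla Q(s)$ is a fixed linear function of finitely many Taylor coefficients of $Q$ on the real branches. These are $O(k^C)$ by Lemma \ref{necessary}, so (\ref{grad}) gives $\delta_k\geq k^{-C}$ in case (c).

{\em Step 4: the exponents.}
Consider the $\eps\in(0,1]$ such that, for all $f\in\mathcal F$ and at all real singular points, $F$ has a root which is $\rho$-admissible at the real branches and satisfies $\|q\|_b\leq T^{g(b)}$ at the others. Let ${\mathcal E}(\rho,T)$ be their infimum, or $1$ if there are none. Since $\|e^{\pm kG}\|_b\leq Ck^Ne^{\pm kg(b)}$, Lemmas \ref{trunc}, \ref{necessary} and \ref{sufficient} give
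\begin{equation}\label{sandwich}
{\mathcal E}(c/k,\,k^Ce^k)\leq\delta_k\leq{\mathcal E}(C/k,\,k^{-C}e^k).
\end{equation}

Roots can be truncated to polynomials of degree less than $N$. The length of the vectors can be bounded by passing to the span of their coefficients and those of the vectors in (\ref{adm}). Let $\gamma_1,\ldots,\gamma_r$ be a basis of the additive group generated by the $g(b)$. By the Tarski--Seidenberg theorem \cite{bcr}, $\mathcal E$ is a semialgebraic function of $\rho,T^{\gamma_1},\ldots,T^{\gamma_r}$.

Say that a statement holds {\em eventually} if, for some $K$, it holds whenever $0<\rho<1/K$ and $T>\rho^{-K}$. A non-zero polynomial in $\rho,T^{\gamma_1},\ldots,T^{\gamma_r}$ is eventually within a factor two of one of its terms: take the largest power of $T$, and then the smallest power of $\rho$. Hence every semialgebraic condition on these variables is eventually true or eventually false.

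Assume that $\mathcal S$ is non-empty. The arguments in (\ref{sandwich}) enter each such region as $k\to\infty$, so $\mathcal E$ is eventually positive by Step 3. Being semialgebraic, it satisfies a non-trivial equation $\sum a_i{\mathcal E}^i=0$ with polynomial coefficients. The ordering of the numbers $|a_i{\mathcal E}^i|$ is eventually constant, and the two largest are comparable. Therefore
\[
{\mathcal E}\asymp\rho^\alpha T^{-\beta}\mbox{ eventually},\qquad
\alpha\in{\mathbb Q},\quad\beta\in\sum_b{\mathbb Q}\,g(b).
\]
By (\ref{sandwich}), $\delta_k=e^{-\beta k+O(\log k)}$, and $\delta_k\asymp k^{-\alpha}$ if $\beta=0$. Step 2 gives $\beta>0$ in case (b). Steps 1 and 3 give $\beta=0$ and $\alpha\geq2$ in case (c). $\Box$

\section{Quartics}

Let $d=4$. Then $\mathcal C$ is irreducible or a union of two ellipses. By the classical list of singularities of quartics \cite{bg}, its singular points have types $A_1,\ldots,A_7$, $D_4$, $D_5$ or $E_6$. A point with two transversal smooth real branches is interior to $\mathcal P$. The remaining real forms are listed below in local analytic coordinates. In the last two rows, $b$ is either of the two non-real branches at $s$.

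\begin{center}
\begin{tabular}{l|l|l}
point $s$ & equation & $r_k(s)$\\ \hline
cusp & $v^2=u^{2j+1}$, $j=1,2,3$ & $k^{-2}$\\
cusp and smooth branch & $u(v^2-u^3)=0$ & $k^{-2}$\\
unibranch triple point & $v^3=u^4$ & $k^{-4}$\\
tangent real branches & $v^2=u^{2j}$, $j=2,3,4$ & $k^{2-2j}$\\
isolated point & $v^2+u^{2j}=0$, $j=1,2,3$ & $e^{-2g(b)k/(2j-1)}$\\
hidden triple point & $v(u^2+v^2)=0$ & $e^{-2g(b)k/3}$
\end{tabular}
\end{center}

\begin{theorem}\label{quartics}
If $d=4$ and $\mathcal S$ is non-empty, then $\delta_k\asymp\max_{s\in\mathcal S}r_k(s)$.
\end{theorem}

{\bf Proof:}
Fix $s\in\mathcal S$ and place it at the origin. For the lower bound we choose one $f\in\mathcal F$ with $f(s)=0$, take $\eps=\eps_k(f)$ and $Q$ as in Step 3, and show that $\eps\geq c\,r_k(s)$. We write $Q_i$ for the Taylor coefficients of $Q$ on a branch. For the upper bound we construct, for every $f$ and for $\eps=Cr_k(s)$, a root as required in Lemma \ref{sufficient}. Appending a constant entry then gives a root for the largest of these values of $\eps$.

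At a cusp or an isolated point, $f$ can be chosen transversal to the tangents. Indeed, a supporting line which is tangent has even intersection multiplicity greater than two, so it meets $\mathcal C$ only at $s$. Near $s$ the curve lies in a half-plane bounded by the perpendicular line through $s$, so the supporting line can be tilted. In the second row, the supporting line is tangent to the smooth branch, and hence transversal to the cusp.

{\em Cusps, with or without a smooth branch.}
On the cuspidal branch $Q_1=0$ and $f$ has order two. So $2Q_0\cdot Q_2$ is a positive constant. Lemma \ref{necessary} and Cauchy's estimate give $|Q_2|\leq Ck^2\sqrt{\eps+k^{-2}}$. As $|Q_0|=\sqrt\eps$, we get $\eps\geq ck^{-2}$. The upper bound is Step 1.

{\em Unibranch triple point.}
Now $Q_1=Q_2=0$ and $f$ has order four. In the same way $c\leq\sqrt\eps\,k^4\sqrt{\eps+k^{-4}}$, so $\eps\geq ck^{-4}$. Conversely, any $F$ has the form $F(s)+at^3+O(t^4)$ on the branch. Its non-negativity at $t=\pm cF(s)^{1/4}$ gives $|a|\leq CF(s)^{1/4}$. Thus $|F-F(s)|\leq F(s)/2$ for $|t|\leq c\eps^{1/4}$, and Lemma \ref{trunc} applies to $\sqrt F$ on this disc.

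{\em Tangent real branches.}
Let $y$ be the supporting function. The branches are $y=\phi(x)\pm\Delta(x)$ with $\Delta$ of order $j$. By B\'ezout's theorem, $y$ has order exactly two on each. Since
\[
Q(x,\phi+\Delta)-Q(x,\phi-\Delta)=2\Delta(x)\,(\partial_yQ(s)+O(x)),
\]
Lemma \ref{necessary} gives $|\partial_yQ(s)|\leq Ck^j\sqrt{\eps+k^{-2}}\leq Ck^{j-1}$. By (\ref{grad}), $\eps\geq ck^{2-2j}$.

For the upper bound, Step 1 lets us assume that $j\geq3$ and that $f$ is close to $y$. Write $f=a(x)+h$ with $h=\kappa(y-\phi(x))$ and $\kappa$ near $1$. For real $x$ put $D=\kappa|\Delta|$. Near $0$, the function $a-D$ is non-negative and has second derivative at least $c$. If $x_0$ minimizes it on $[-\rho,\rho]$, then $a-D\geq c(x-x_0)^2$ there. Put $\eps=K\rho^{2j-2}$ and $w=D(x_0)+\eps$. On both branches
\[
F=\frac{(w+h)^2}{2w}+\sigma(x),\qquad \sigma=a+\eps-\frac{w^2+\kappa^2\Delta^2}{2w}.
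\]
On $[-\rho,\rho]$ we have $(w-D)^2\leq2\eps^2+C\rho^{2j-2}(x-x_0)^2$. Hence, for $K$ large,
\[
\sigma=a-D+\eps-\frac{(w-D)^2}{2w}\geq(c-C/K)(x-x_0)^2\geq0.
\]
On the complex disc $|x|\leq\rho$, the term $(w+h)^2/2w$ is $O(\rho^2)$, and $\rho^2\leq C\max|F|$ on each branch. Thus also $|\sigma|\leq C\max|F|$.

We now use a standard fact: a holomorphic function on a disc, bounded by $m$ and non-negative on the real diameter, is a sum of two squares of real holomorphic functions bounded by $\sqrt m$. To see it, write the function as $\psi\psi^*$, by splitting its Blaschke product and taking the square root of its zero-free factor. Applied to $\sigma$, this yields a root satisfying (\ref{tame}) on the disc of radius $\rho/2$. It remains to take $\rho=C/k$.

{\em Hidden points, upper bound.}
Set $j=2$ for the hidden triple point, and put $R=e^{kg(b)}$. The normal forms show that every complex germ at $b$ vanishing to order $j$ is the restriction of a real analytic germ in the plane, which vanishes on the real branch if there is one. We use this to construct a root $q'$ of the term $\eps+\ell$ in (\ref{split}). Let $U$ be any germ at $b$ with $U(b)=1$.

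Suppose $j\geq2$. Choose $a$ with $1+z+az^{2j}>0$ on $\R$. This polynomial has a positive definite Gram matrix, so it equals $|P_0+P_1z+\cdots+P_jz^j|^2$ for a basis $P_0,\ldots,P_j$ of $\R^{j+1}$. Note that $P_j\cdot P_{j-1}=0$. Define $P'$ by $P'\cdot P_0=0$ and $P'\cdot P_{i+1}=-P_j\cdot P_i$ for $0\leq i<j$. In ${\mathbb C}^{j+3}$ put
\[
P_<(z)=\sum_{i<j}(P_i,0,0)z^i,\qquad v=(P_j,\ii|P_j|,0),\qquad v'=(P',0,\ii|P'|).
\]
Then $v\cdot v=v\cdot v'=v'\cdot v'=0$ and $|v|^2=2a$. Moreover $P_<\cdot v'=-zP_<\cdot v$ and $P_<\cdot P_<+2z^jP_<\cdot v=1+z$. With $z=\ell/\eps$, it follows that
\[
q'=\sqrt\eps\,\bigl(P_<(z)+vUz^j+v'(U-1)z^{j-1}\bigr)
\]
satisfies $q'\cdot q'=\eps+\ell$ at $b$. The last two terms vanish to order $j$. So $q'$ extends to a root which is constant on the real branch.

For $j=1$, put $\psi=(1-U)\ell/t$ and $v=\frac12(1,\ii,0,0)$, and take
\[
q'=\Bigl(\sqrt\eps,\ 0,\ \frac{t+\psi}2,\ \frac{\ii(t-\psi)}2\Bigr)+\eps^{-1/2}vU\ell.
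\]
In both cases, padding $v$ with zeros, the root $q=(\tilde\varphi,q')$ satisfies
\begin{equation}\label{lead}
\|q-\eps^{1/2-j}vU\ell^j\|_b\leq C(1+\eps^{3/2-j})\|U\|_b.
\end{equation}
With $U=e^{kG}/R$ we obtain $\|e^{-kG}q\|_b\leq CR^{-1}(\eps^{1/2-j}+k^{2N}\eps^{1-j})$. This is at most $1/2$ when $\eps$ is a large multiple of $R^{-2/(2j-1)}=r_k(s)$.

{\em Hidden points, lower bound.}
Since $f$ is transversal to $b$, we can use $t=f$ as the coordinate there, so that $Q\cdot Q=\eps+t$. The vector $Q_0$ is real, and $\mathrm{Im}\,Q_i=O(1)$ for $i<j$. For an isolated point, these $Q_i$ are in fact real, because the two conjugate branches agree modulo $t^j$. For the triple point, $\mathrm{Im}\,Q_1$ is a fixed multiple of the derivative of $Q$ along the real branch, which is at most $Ck\sqrt{\eps+k^{-2}}\leq C$.

Let $V=e^{-kG}Q=\sum V_it^i$, which is bounded near $b$, and let $\eta=R\eps^{j-1/2}$. We must show that $\liminf\eta>0$. Consider a sequence of orders $k$ on which $\eta$ is bounded, so that $\eps$ is exponentially small. Put
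\[
\Lambda=\max_{1\leq i\leq j}\bigl(|Q_i|/\sqrt\eps\bigr)^{1/i},\qquad
\hat Q(z)=\eps^{-1/2}Q(z/\Lambda).
\]
From $2Q_0\cdot Q_1=1$ we get $\Lambda\geq1/(2\eps)$. For fixed $i>j$, the bound $|Q_i|=O(Rk^i)$ gives $\hat Q_i=O(k^i\eps^{i-j})\to0$.

Along a subsequence, $\hat Q$ therefore converges coefficientwise to a non-constant polynomial vector $P$ of degree at most $j$. Its coefficients $P_0,\ldots,P_{j-1}$ are real, and $P\cdot P=1+\kappa z$ with $\kappa=\lim1/(\eps\Lambda)\leq2$. A non-constant real polynomial vector has a square of degree at least two, so $P_j\neq0$.

For $i\leq j$ we have $RV_i=Q_i+O(k^j\sqrt\eps\Lambda^{j-1})$. In particular $\eta V_j=(\eps\Lambda)^j(P_j+o(1))$. The left side is bounded, so $\kappa>0$. After rescaling $z$ in $P$ we have
\begin{equation}\label{limit}
P\cdot P=1+z,\qquad \eta V_j\to P_j\neq0,\qquad \eta V_i\to0\quad(i<j).
\end{equation}
As $V_j$ is bounded, $\eta$ cannot tend to zero along any sequence. $\Box$

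\section{Examples}\label{examples}

\subsection{Water drop and other powers}

The water drop $x^2+y^3+(x^2+y^2)^2=0$ of \cite{h} lies in the half-plane $y\leq0$ and has a cusp at the origin, so $\delta_k\asymp k^{-2}$. The oval $y^3=x^4+y^4$ has a unibranch triple point, so $\delta_k\asymp k^{-4}$. The two ellipses $(y-x^2-y^2)(y-x^2-2y^2)=0$ touch with $j=4$, so $\delta_k\asymp k^{-6}$. Thus all three powers in Theorem \ref{quartics} occur.

\subsection{Bean}

Let $p=x(x^2+y^2)-x^4-x^2y^2-y^4$. The slope $\tau=y/x$ identifies $X$ with the Riemann sphere, and $x=(1+\tau^2)/(1+\tau^2+\tau^4)$. The only singular point of the projective curve is a hidden triple point at the origin. Its branches are $\tau=\infty,\pm\ii$, and its supporting function is $f=x$. In the upper half-plane $g=\log|\Theta|$, where
\[
\Theta=\frac{\tau^2+\ii\sqrt3\,\tau-1}{\tau^2-\ii\sqrt3\,\tau-1},\qquad
\Theta(\ii)=\lambda^2,\qquad\lambda=2+\sqrt3.
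\]
Hence $\delta_k\asymp\lambda^{-4k/3}$. For the gap computed in \cite{h} we can also find the constant.

\begin{theorem}\label{bean}
For the bean, $\eps_k(x)\sim3\,(2+\sqrt3)^{(2-4k)/3}$ as $k\to\infty$.
\end{theorem}

{\bf Proof:}
We show that $\eta=\lambda^{2k}\eps_k(x)^{3/2}$ tends to $\sqrt{27}\,\lambda$. Put $\zeta=(\tau-\ii)/(\tau+\ii)$, so that $x=-4\zeta+O(\zeta^2)$. Let $\mu$ be the harmonic measure of the real line at $\ii$. A non-zero $S\in B$ which is non-negative on $\XR$ has a rational spectral factor $\Phi_S$. It satisfies $\Phi_S\Phi_S^*=S$, it has no zero or pole in the upper half-plane, and $\Phi_S(\ii)=\exp\frac12\int\log S\,d\mu$. Up to a phase, $\Phi_x=(\tau+\ii)/(\tau^2+\ii\sqrt3\,\tau-1)$, so $\Phi_x(\ii)=2/\lambda$.

{\em Lower bound.}
By Theorem \ref{quartics}, $\eta$ is bounded. So every sequence of orders has a subsequence satisfying (\ref{limit}) with $j=2$. The coefficient of $z^4$ gives $P_2\cdot P_2=0$, so $|\mathrm{Im}\,P_2|^2=|P_2|^2/2$. For real $z$ it follows that
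\[
1+z+\tfrac12|P_2|^2z^4=|\mathrm{Re}\,P(z)|^2\geq0.
\]
At $z=-4/3$ this reads $|P_2|^2\geq27/128$.

The vector $V/\Phi_F$, with $V=\Theta^{-k}Q$, is holomorphic for $|\zeta|\leq1$. Its coefficient of $\zeta^2$ is
\[
8\lambda V_2+o(1)=\int\psi_k\,\frac{Q}{\sqrt F}\,d\mu,\qquad
\psi_k=\Theta^{-k}\zeta^{-2}\sqrt F/\Phi_F.
\]
On $\XR$ we have $|\psi_k|=1$, and $Q/\sqrt F$ is a real unit vector. For a real function $u$, the Cauchy--Schwarz inequality applied to $u$ and $\mathrm{Re}(e^{\ii\theta}\psi_k)$ gives
\[
\Bigl|\int u\psi_k\,d\mu\Bigr|^2\leq\frac12\Bigl(1+\Bigl|\int\psi_k^2\,d\mu\Bigr|\Bigr)\int u^2d\mu.
\]
The powers of the Blaschke product $\Theta^{-1}$ tend weakly to zero in $L^2(\mu)$, while $F/\Phi_F^2$ converges in norm. Hence $\int\psi_k^2d\mu\to0$. Summing over the entries of $Q$, we get $64\lambda^2|V_2|^2\leq\frac12+o(1)$. Together with $\eta V_2\to P_2$, this gives $\liminf\eta^2\geq27\lambda^2$.

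{\em Upper bound.}
Fix $\eta_0>\sqrt{27}\,\lambda$ and define $\eps$ by $\lambda^{2k}\eps^{3/2}=\eta_0$. We repeat the patching of Lemma \ref{sufficient} without losing any degree.

Let $\chi=\chi_\infty^l$ be a power of the function used there, and let $\Psi=\Phi_{(1-\chi)^2x}$. By monotone convergence, $\Psi(\ii)\to2/\lambda$ as $l\to\infty$. By Runge's theorem there is a rational function $J$, with poles only at the points of $H$ in the lower half-plane, such that $|J|\leq1$ on $\XR$, $J(\ii)=0$, and $|J/\zeta|(\ii)$ is as close to $1$ as we wish. At the branch $\ii$ we have $\ell=-4\zeta+O(\zeta^2)$, so
\[
\Theta^k\Psi J^2=\kappa\lambda^{2k}U\ell^2,\qquad U(\ii)=1,\qquad\|U\|_{\ii}=O(k^N),
\]
where $\kappa$ is a constant with $|\kappa|$ close to $1/(8\lambda)$.

Construct the root $q$ in (\ref{lead}) with this $U$ and with $a>27/256$. Fix $l$, $J$ and $a$ so that $\theta=2\sqrt a/(\eta_0|\kappa|)<1$, and put $W_0=v\,\Theta^k\Psi J^2/(\eta_0\kappa)$. For large $k$, the poles of $W_0$ are bounded by $kH$. At $\ii$ it equals the leading term in (\ref{lead}). Since $v\cdot v=0$ and $|v|^2=2a$,
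\[
|W_0+W_0^*|=\sqrt2\,|W_0|\leq\theta(1-\chi)\sqrt F\quad\mbox{on }\XR.
\]

By (\ref{lead}), $\|q-W_0-W_0^*\|_{\ii}=O(k^N\lambda^{2k/3})$. Lemma \ref{interp}, used with $\lceil k/2\rceil$ in place of $k$, interpolates this difference by a vector $W_1$ with $|W_1|\leq o(1)\sqrt F$. For large $k$,
\[
Q=\chi\,(\varphi,q'(s))+W_0+W_0^*+(1-\chi)W_1
\]
is then a vector over $B_k$, with $|Q|^2\leq F$ on $\XR$ and $Q\equiv q$ at all three branches. On the Riemann sphere Lemma \ref{sos} holds with $k_0=0$, by factoring a non-negative polynomial in $\tau$. The bean is smooth at infinity, so Lemma \ref{descent} loses no degree either. Hence $F\in\Sigma_k$. $\Box$

\medskip
The ratio of successive gaps thus tends to $\lambda^{-4/3}\approx0.173$. For $k=2,3$ the asymptotic formula gives $0.215$ and $0.037$, and the values reported in \cite{h} are $0.1315$ and $0.02915$. For $k=10$ it gives $1.7\cdot10^{-7}$, far below the numerical plateau.

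\subsection{Three ellipses}

Let $h=y-x^2-y^2$ and $p=h(h-y^2)(h-2y^2)$. This sextic consists of three nested ellipses touching at the origin, and $\mathcal P$ is the disc $h\geq0$.

\begin{theorem}\label{sextic}
For this curve, $\delta_k\asymp k^{-14/3}$.
\end{theorem}

{\bf Proof:}
The origin is the only singular point. Its three branches are graphs over $x$ whose differences have order four. By Lagrange interpolation in $y$, any three real germs divisible by $x^8$ therefore come from one germ in the plane. On the branches $h=x^4w(x)$, where $w=0$ on the first and $w(0)=1,2$ on the others.

For the lower bound take $f=y$, with $\eps$ and $Q$ as in Step 3, and write $Q(0,y)=\sum Q_iy^i$. Since $y^3$ divides $p(0,y)$,
\[
|Q_0|^2=\eps,\qquad2Q_0\cdot Q_1=1,\qquad|Q_1|^2+2Q_0\cdot Q_2=0.
\]
Hence $|Q_2|\geq\eps^{-3/2}/8$. The second divided difference of $Q(x,\cdot)$ over the three branches is holomorphic in $x$ and equals $Q_2$ at $x=0$. By Lemma \ref{necessary} it is at most $Ck^8\sqrt{\eps+k^{-2}}\leq Ck^7$ on $|x|=c/k$. Thus $\eps\geq ck^{-14/3}$.

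For the upper bound, note that the elements of $\mathcal F$ are $f=h+\xi^2+(y-y_0)^2$, where $\xi=x-x_0$ and $h(x_0,y_0)=0$. By Step 1 we may assume that $(x_0,y_0)$ is near the origin. Let $\rho=c\eps^{3/14}$ with $c$ small. On the disc $|x|\leq\rho$ of each branch, $\max|F|$ is at least a constant times $\rho^2+x_0^2$. By Lemmas \ref{trunc} and \ref{sufficient}, it suffices to write $\eps+h+\xi^2$ as a sum of squares which are holomorphic and $O(\rho^2+x_0^2)$ on these discs.

If $|x_0|\leq\eps^{1/4}/4$, write it as
\[
\Bigl(\frac\eps2+h+\frac{8h^4}{\eps^3}\Bigr)+\frac{8x^{16}(17-w^4)}{\eps^3}
+\Bigl(\frac\eps2+\xi^2-\frac{136x^{16}}{\eps^3}\Bigr).
\]
The first term is $\frac\eps2(1+z+z^4)$ with $z=2h/\eps$, a sum of squares of quadratics in $z$. The second is the square of a germ divisible by $x^8$. The third is non-negative on $[-\rho,\rho]$: use the summand $\eps/2$ if $|x|\leq\eps^{1/4}/2$, and $\xi^2\geq x^2/4$ otherwise. It is therefore a sum of two squares, as in the proof of Theorem \ref{quartics}. The size bounds follow from $\eps+\rho^{16}/\eps^3=O(\rho^2)$.

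If $|x_0|>\eps^{1/4}/4$, expand $1-z^{12}=-12(z-1)+(z-1)^2\Pi(z)$, where $\deg\Pi=10$. Put $u=1+hx_0^{-2}\Pi(x/x_0)$. Then
\[
\eps+h+\xi^2=\frac{hx^{12}}{x_0^{12}}+u\Bigl(\xi-\frac{6h}{ux_0}\Bigr)^2+\Bigl(\eps-\frac{36h^2}{ux_0^2}\Bigr).
\]
The first term is the square of $x^8\sqrt w/x_0^6$, and it is $O(\rho^2)$. On the discs we have $|u-1|\leq C(\rho^4x_0^{-2}+\rho^{14}x_0^{-12})\leq1/2$ and $h^2/x_0^2=O(\eps^{17/14})$. So the other two terms also have holomorphic square roots of the required size. $\Box$

\section{Conclusion}

We have found the exact order of convergence of Lasserre's relaxations for all compact quartics satisfying our standing assumption, and its general form in every degree. At a visible singularity the order is a rational power of $k$. At a hidden one it is exponential, and the rate depends on the whole complex curve through its Green function.

The question of exactness was understood before. Scheiderer \cite{s} proved that some relaxation is exact for nonsingular compact curves, and Theorem \ref{general}(a) is a mild extension of this. He also used the normalization to show that convex hulls of singular curves have other, exact semidefinite representations. The gradient obstruction (\ref{grad}) appears in \cite{h}, and in general in the work of Gouveia and Netzer \cite{gn}. Our contribution is the exact orders in Theorem \ref{general}(b,c) and in Theorems \ref{quartics}, \ref{bean} and \ref{sextic}.

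The closest results on rates are the following. Stengle \cite{st} obtained a lower bound of order $k^{-2}$ for a degenerate description of an interval, and our power lower bounds follow his idea of using polynomial inequalities of Markov type. Henrion and Safey El Din \cite{hs} proved the bound $O(k^{-2})$ for univariate problems, and showed that it is attained for a plane region with a cusp. Blomenhofer et al.\ \cite{b} announced optimal worst-case rates in general dimension. Their results give $O((\log k)^2/k^2)$ for each objective on our curves, and they include instances of exact orders $k^{-4}$ and $k^{-6}$ on cubes. Bach and Rudi \cite{br} proved exponential upper bounds at non-degenerate minimizers of trigonometric polynomials. Baldi and Ko\v{c}vara \cite{bk} observed geometric convergence numerically in one example, and they document the stagnation of double precision solvers. We know of no earlier instance of this hierarchy with a proved non-integer exponent, or with a proved asymptotic formula of exponential type.

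Two questions remain open. Beyond quartics, Theorem \ref{general}(b) determines $\delta_k$ only up to a power of $k$. Also, we have no formula for $\alpha$ in terms of the Puiseux expansions of the real branches, and we do not know which rational numbers occur.

\section*{Appendix}

Both proofs rest on the compactness of the Jacobian. The use of divisors to study sums of squares on curves follows Scheiderer \cite{s00}. The use of unitary characters in extremal problems for polynomials goes back to Widom \cite{w}. We also use Schm\"udgen's theorem \cite{sch}: on a real affine variety whose real locus is compact, every regular function which is positive on this locus is a sum of squares.

\medskip
{\bf Proof of Lemma \ref{sos}:}
We may assume that $X$ is connected and $S\neq0$. Real zeros of $S$ have even order, so $\mathrm{div}\,S=D+\bar D-2kH$ with $D$ effective. If $S\equiv0$ at the branches, choose $D$ to contain each branch at least $n$ times.

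Fix $l$ such that $\deg lH$ exceeds twice the genus. By Riemann--Roch there is $\Phi$ with $\mathrm{div}\,\Phi=D+E-(k+l)H$, where $E$ is effective of degree $\deg lH$. Then $T=\Phi\Phi^*/S\in B_{2l}$ is non-negative on $\XR$, and $\mathrm{div}\,T=E+\bar E-2lH$. Scale $\Phi$ so that $\max_{\XR}T=1$. The pairs $(T,E)$ with these three properties form a compact set independent of $k$.

The system $|E|$ has no base point. So there is $\psi$ with $\mathrm{div}\,\psi=E'-E$, where $E'$ is effective and disjoint from $E+\bar E$. Put $T'=T\psi\psi^*$, with $\psi$ scaled so that $\max_{\XR}T'=1$. As sections of ${\mathcal O}(2lH)$, the functions $T$ and $T'$ have no common zero. By the Koszul sequence, $(u,u')\mapsto uT+u'T'$ maps $B_m^2$ onto $B_{m+2l}$ for all large $m$.

Solve $uT+u'T'=1$, and approximate $(u'-u)/(T+T')$ uniformly on $\XR$ by $v\in B$. Then $\sigma=u+vT'$ and $\sigma'=u'-vT$ are close to $1/(T+T')$. Hence they are positive on $\XR$, and $\sigma T+\sigma'T'=1$. Multiplying by $S$ gives
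\[
S=\sigma\,\Phi\Phi^*+\sigma'\,(\Phi\psi)(\Phi\psi)^*.
\]
Both $\Phi$ and $\Phi\psi$ have divisor at least $D-(k+l)H$. Also $\Phi\Phi^*$ is the sum of the squares of $(\Phi+\Phi^*)/2$ and $(\Phi-\Phi^*)/2\ii$, and likewise for $\Phi\psi$. It remains to show that $\sigma,\sigma'$ can be taken to be sums of squares of bounded degree.

Choose $m$ large, with $\sigma,\sigma'\in B_m$. They lie in the interior of a polytope in $B_m$ whose vertices are positive on $\XR$. By Schm\"udgen's theorem applied to the vertices, this polytope consists of sums of squares of bounded degree. If $(T,E)$ moves slightly, then $E'$ and $T'$ can be moved slightly, because the Abel--Jacobi map is a fiber bundle in this degree. By surjectivity, the equation $\sigma T+\sigma'T'=1$ keeps a solution in the polytope. The degree is thus locally bounded, and compactness concludes. $\Box$

\medskip
{\bf Proof of Lemma \ref{interp}:}
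We first omit the factor $\sqrt F$. By reflection, $g$ and $-g$ continue each other harmonically across $\XR$. Their germs define an unramified double cover $Y\to X$, carrying a function $\tilde g$ with $|\tilde g|=g$ which is harmonic away from its poles. Let $H^\pm$ be the lift of $H$ on which $\tilde g=\pm\infty$. Let $b^\pm$ be the lift of a non-real branch $b$ at which $\pm\tilde g>0$. The weight $e^{-k\tilde g}$ is a flat Hermitian metric on $L_k={\mathcal O}_Y(kH^+-kH^-)$. It equals $1$ above $\XR$, and $e^{kG}$ is a flat unit frame at $b^+$.

Let $L$ be any flat unitary line bundle on $Y$. For a fixed large $l$, Riemann--Roch lets us prescribe the jets modulo $t^N$ of a section of $L(lH^++lH^-)$ at all points $b^\pm$. These bundles form a compact family, and their spaces of sections have constant dimension. So the section can be chosen linearly in the jets, with norm above $\XR$ at most $C$ times their size in flat unit frames, where $C$ is independent of $L$.

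Apply this to $L_k$, with jets $q$ at $b^+$ and $0$ at $b^-$. The sum $W_0$ of the resulting function over the two sheets is meromorphic on $X$, with poles bounded by $(k+l)H$. Then $W=(W_0+W_0^*)/2$ has the required jets, and $|W|\leq C\max_b\|e^{-kG}q\|_b$ on $\XR$.

To insert the weight, fix $\tau\in B$ with non-real values at the non-real branches. Since $\Omega$ is thin, $\tau(\Omega)$ stays away from these values. Let $Z=\prod_z(\tau-\tau(z))$, where $z$ runs over the zeros of $F$ in $\Omega$. Then $Z\in B$ has bounded degree and $\|1/Z\|_b\leq C$. By (\ref{zeros}), $|Z|\leq CF\leq C\sqrt F$ on $\XR$. Interpolate $q/Z$ as above, and multiply the result by $Z$. $\Box$

\end{document}
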